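\documentclass[a4paper,12pt]{article}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\En}{\mathscr{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The number and structure of graphs\\ with small energy}
\author{Claude}
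\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy of a graph, introduced by Gutman, is the sum of the moduli
of its eigenvalues. It has order $n^{3/2}$ for almost all graphs on $n$
vertices. We count and describe the graphs whose energy is of smaller
order. For $\sqrt n\ll E\ll n^{3/2}$, there are $2^{(1+o(1))E\sqrt n}$
labelled graphs with energy at most $E$. More generally, in this range
and for fixed $0<p\le1/2$, we determine the lower tail of the energy of
the random graph $G_n(p)$, and show that the energy of the conditioned
graph comes from a very unbalanced, nearly random bipartite subgraph.
In a narrower range, which includes $E=\Theta(n)$, we also find the
second term of the count. In particular, there are
$2^{n^{3/2}-n^{5/4}+O(n\log^7n)}$ hypoenergetic graphs, and in almost
every one of them almost all edges join a set of
$\sqrt n-n^{1/4}+O(\log^7n)$ vertices to its complement.
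\end{abstract}

\section{Introduction}

All graphs in this paper are simple and have vertex set
$[n]=\{1,\ldots,n\}$. If the adjacency matrix of $G$ has eigenvalues
$\lambda_1,\ldots,\lambda_n$, then the {\em energy} of $G$ is
$$\En(G)=\sum_{i=1}^n|\lambda_i|.$$
Gutman \cite{gut} took this invariant from the total $\pi$-electron
energy of conjugated molecules. Two thresholds have received special
attention. A graph is {\em hypoenergetic} if $\En(G)<n$ \cite{GR}, and
{\em hyperenergetic} if $\En(G)>2n-2$. Many constructions are known, as
well as characterizations within special classes; see \cite{LM} and the
book \cite{LSG}. Nikiforov \cite{N} proved that almost all graphs have
energy $(\frac4{3\pi}+o(1))n^{3/2}$, and Du, Li and Li \cite{DLL} found
the typical energy of $G_n(p)$ and of random bipartite and balanced
multipartite graphs. So graphs of small energy are rare. These results
do not say how rare they are, nor what a typical one looks like.

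Both are questions on large deviations of the spectrum. Large deviation
principles for the spectral distribution are known for Gaussian
matrices \cite{BG} and for sparse matrices \cite{Au}, but the case of
dense Bernoulli matrices is open; see \cite{BH}. The theory of
Chatterjee and Varadhan \cite{CV}, and the results of Cook and Dembo
\cite{CD} on higher Schatten norms, concern quantities governed by the
few largest eigenvalues, whereas the energy is governed by the bulk.
The closest work that we know is in learning theory. Shamir and
Shalev-Shwartz \cite{SS} and Hazan, Kale and Shalev-Shwartz \cite{HKS}
showed that bounded $n\times n$ matrices of trace norm at most $E$ have
sample complexity of order $E\sqrt n$. With the Sauer--Shelah lemma,
this gives the logarithm of the number of graphs with energy at most
$E$ up to logarithmic factors.

We shall find this logarithm asymptotically in the whole range
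$\sqrt n\ll E\ll n^{3/2}$, and solve the corresponding problem for
$G_n(p)$ with any fixed $0<p\le1/2$. It turns out that a random graph
does not lower its energy by thinning its edges evenly. Its energy
condenses on $\Theta(E/\sqrt n)$ vertices with nearly random
neighbourhoods. Thus the random bipartite graphs of \cite{DLL}, with one
part much smaller than the other, describe the typical graph of small
energy. For $\sqrt n\log^4n\le E\le n^{7/6}/\log^5n$ we also obtain the
second term of the count and a finer description. This covers the
hypoenergetic and the non-hyperenergetic graphs.

The paper is arranged as follows. Section 2 treats the lower tail of
$\En(G_n(p))$ by means of a matrix martingale built from the conditioned
graph. Section 3 gives the finer results for $p=1/2$, which rest on an
entropy inequality for random $(0,1)$-vectors.

\section{The lower tail of the energy of $G_n(p)$}

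We first fix the notation. We write $\log$ for the logarithm to base 2,
and $C$ for absolute constants which may change from line to line. We
always assume that $n$ is large. The Euclidean norm of a vector is
$|x|$. For a real matrix $\bM$, the {\em energy} $\En(\bM)$ is the sum
of its singular values, $\|\bM\|$ is the operator norm, $\|\bM\|_F$ is
the Frobenius norm, $\bM_i$ is the $i$th row, and $\bM_{S,T}$ is the
submatrix with rows in $S$ and columns in $T$. The energy is a norm, and
\begin{equation}\label{dual}
\ip{\bM}{\bN}:=\tr(\bM^T\bN)\le\En(\bM)\|\bN\|,\qquad
\En(\bM)\le\sqrt{\operatorname{rank}\bM}\,\|\bM\|_F.
\end{equation}
It is convenient to measure energy in units of $\sqrt n$. Set
$$\cL(n,t)=\{G:\En(G)\le t\sqrt n\,\}.$$

Let $G_n(p)$ be the random graph whose edges are present independently
with probability $p$. Fix $p\in(0,1/2]$, put $\omega=p/(1-p)\le1$, and
define on $[0,1]$
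$$h(x)=-x\ln x-(1-x)\ln(1-x),\qquad \si(x)=\sqrt{x(1-x)},$$
and $g(x)=h(x)+x\ln\omega$. The derivative of $g/\si$ has the sign of
$\ln\omega-\psi(x)$, where $\psi(x)=\ln x-\frac{1-x}{x}\ln(1-x)$. From
$\psi'(x)=(2x+\ln(1-x))/x^2$ and $\psi(1/2)=\psi(1-)=0$, we see that
$\psi$ increases from $-\infty$ to $0$ on $(0,1/2]$ and is positive on
$(1/2,1)$. Hence $g/\si$ has a unique maximum point
$q=q(p)\in(0,1/2]$, and
\begin{equation}\label{kappa}
\frac{q}{(1-q)^{(1-q)/q}}=\frac p{1-p},\qquad
\kappa:=\max\frac{g}{2\si}=\sqrt{\frac{1-q}{q}}\,\ln\frac1{1-q}.
\end{equation}
For $p=1/2$ we have $q=1/2$ and $\kappa=\ln2$.

\subsection{The probability of small energy}

\begin{thm}\label{tail}
Fix $p\in(0,1/2]$. If $t=t(n)\to\infty$ and $t=o(n)$, then
$$\mathbb P\big(\En(G_n(p))\le t\sqrt n\,\big)
=(1-p)^{\binom n2}\exp\big((\kappa+o(1))\,tn\big).$$
In particular, $|\cL(n,t)|=2^{(1+o(1))tn}$.
\end{thm}

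The probability equals $(1-p)^{\binom n2}Z$, where
$Z=\sum_{G\in\cL(n,t)}\omega^{e(G)}$ and $e(G)$ is the number of edges.
We begin with the lower bound. Let $G$ be a bipartite graph with a
$k\times(n-k)$ biadjacency matrix $\bB$ and with
$m=\lfloor qk(n-k)\rfloor$ edges, and let $\bJ$ be the all-ones matrix.
Then $\|\bB-q\bJ\|_F^2\le\si(q)^2kn$, so by (\ref{dual})
\begin{equation}\label{bip}
\En(G)=2\En(\bB)\le2\En(\bB-q\bJ)+2\En(q\bJ)
\le\big(2\si(q)k+2q\sqrt k\,\big)\sqrt n.
\end{equation}
This is at most $t\sqrt n$ for some $k=(1-o(1))t/(2\si(q))$. Therefore
\begin{equation}\label{lower}
\ln Z\ge\ln\left(\binom{k(n-k)}{m}\omega^m\right)
=k(n-k)g(q)-O(\ln n)=(\kappa-o(1))tn.
\end{equation}

For the upper bound, fix an ordering of the pairs $e=ij$ of vertices. A
{\em martingale matrix} is a random symmetric matrix $\bM=(m_{ij})$ of
order $n$ with zero diagonal whose entries $m_e$, in this ordering, are
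martingale differences with $|m_e|\le1$. We shall express $\ln Z$ by the
chain rule, as Kozma and Samotij \cite{KS} do for subgraph counts, and
bound it by testing the adjacency matrix against a martingale matrix.
Testing against martingales is familiar from online learning
\cite{RST}. Here we need the norm of the martingale with its exact
constant.

We use three standard facts. By Hoeffding's lemma, bounded predictable
coefficients $c_e$ satisfy
\begin{equation}\label{hoef}
\E\exp\Big(\sum_ec_em_e-\frac12\sum_ec_e^2\Big)\le1,
\end{equation}
which also gives Azuma's inequality. By Jensen's inequality,
\begin{equation}\label{max}
\E\max_{j\le N}W_j\le\ln N\quad\mbox{ if }\E\exp(W_j)\le1\mbox{ for all }j.
\end{equation}
Finally, the unit sphere of $\mathbb R^m$ has a $1/4$-net of at most
$9^m$ points, and the norm of a matrix is at most twice the maximum of
its bilinear form on such nets (see \cite[Chapter 4]{V}).

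The next lemma says that the norm of a martingale matrix with small
total variance is essentially the length of its longest row.

\begin{lem}\label{norm}
Let $1/n\le\ep\le1$, and let $\bM$ be a martingale matrix with
$\E\|\bM\|_F^2\le\ep n^2$. There is a random variable $Y\ge0$ with
$\E Y\le C\ep^{1/20}$ such that
$$\|\Lambda\bM\Lambda\|\le\max_i\Lambda_{ii}|\bM_i|+Y\sqrt n$$
holds simultaneously for all diagonal matrices $\Lambda$ with entries in
$[0,2]$, at most $\ep^{1/4}n$ of which exceed $1$.
\end{lem}

\begin{proof}[\bf Proof]
Put $\theta=\ep^{1/4}$. For $S\subseteq[n]$, let $\bN(S)$ be the matrix
$\bM_{S,S^c}\bM_{S,S^c}^T$ with its diagonal replaced by zeros. Define
$$X_1=\max_{|S|\le2\theta n}\|\bM_{S,S}\|,\quad
X_2=\max_{|S|\le2\theta n}\|\bN(S)\|,\quad
X_3=\max_{x,y\in\{\pm1\}^n}x^T\bM y.$$
Given $\Lambda$ and a unit vector $u$, let $S$ consist of those $i$ with
$|u_i|>(\theta n)^{-1/2}$ or $\Lambda_{ii}>1$. Then $|S|\le2\theta n$.
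Put $v=\Lambda u$ and $r=\max_i\Lambda_{ii}|\bM_i|$. We have
$$|\bM_{S,S^c}^Tv_S|^2\le(r^2+4X_2)|u_S|^2,\qquad
2|u_S||v_{S^c}|\le2|u_S||u_{S^c}|\le1.$$
Splitting $v^T\bM v$ along $S$ and $S^c$, we get
\begin{equation}\label{split}
|v^T\bM v|\le r+4X_1+2\sqrt{X_2}+X_3/(\theta n).
\end{equation}
Let $Y\sqrt n$ be the sum of the last three terms. We estimate them in
turn. Note that a set $S$ with $|S|\le2\theta n$, a subset of $S$, and
two net vectors supported in $S$ can be chosen in at most
$\sum_{m\le2\theta n}\binom nm162^m\le\exp(C\theta^{4/5}n)$ ways.

For unit vectors $x,y$, (\ref{hoef}) gives
$\E\exp(sx^T\bM y)\le\exp(s^2)$. By (\ref{max}) with
$s=\theta^{2/5}\sqrt n$, we obtain $\E X_1\le C\theta^{2/5}\sqrt n$.

Since $\bN=\bN(S)$ has zero diagonal, $u^T\bN u$ is the average of
$4u_T^T\bN_{T,S\setminus T}u_{S\setminus T}$ over all $T\subseteq S$.
Thus $\|\bN\|\le2\max_T\|\bN_{T,S\setminus T}\|$. Fix $S$, $T$ and a
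vector $w\in\mathbb R^S$ with $|w_T|=|w_{S\setminus T}|=1$. Then
$$W:=w_T^T\bN_{T,S\setminus T}w_{S\setminus T}
=\sum_{i\in S}\sum_{j\notin S}w_iL_{ij}m_{ij}.$$
Here $L_{ij}=\sum_lw_lm_{lj}$, where $l$ runs over the vertices in that
one of $T$, $S\setminus T$ which does not contain $i$, and $lj$ is
required to precede $ij$. The coefficients $w_iL_{ij}$ are predictable.
By (\ref{hoef}), the Cauchy--Schwarz inequality, and convexity with the
weights $w_i^2/2$,
$$(\E\exp(sW))^2\le\E\exp\Big(2s^2\sum_{i,j}w_i^2L_{ij}^2\Big)
\le\max_i\E\exp\Big(4s^2\sum_jL_{ij}^2\Big).$$
For fixed $i$, the linear forms $L_{ij}$ $(j\notin S)$ involve disjoint
sets of entries. So $\E\exp(\sum_jz_jL_{ij})\le\exp(|z|^2/2)$ for every
real vector $z$. Averaging over independent Gaussian $z_j$ with mean $0$
and variance $8s^2$ yields
$$\E\exp\Big(4s^2\sum_jL_{ij}^2\Big)\le(1-8s^2)^{-n/2}\le\exp(8s^2n)
\qquad(0<s\le1/4).$$
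Hence $\E\exp(sW)\le\exp(4s^2n)$, and (\ref{max}) with
$s=\theta^{2/5}/4$ gives $\E X_2\le C\theta^{2/5}n$.

Finally, let $V$ be the sum of the conditional variances of the $m_e$,
so that $\E V\le\theta^4n^2$. As $\exp(z)\le1+z+z^2$ for $|z|\le1$, sign
vectors $x,y$ satisfy $\E\exp(sx^T\bM y-4s^2V)\le1$ for $0<s\le1/2$.
Using (\ref{max}) with $s=1/(2\theta^2\sqrt n)$, we get
$\E X_3\le C\theta^2n^{3/2}$. The three estimates give
$\E Y\le C\theta^{1/5}$.
\end{proof}

For any random graph with adjacency matrix $\bA=(a_{ij})$, let $p_e$ be
the conditional probability that $a_e=1$, given the preceding pairs. By
the chain rule, the entropy of the graph, in natural units, is
$\sum_e\E h(p_e)$.

\begin{lem}\label{key}
Let $t\ge1$, and consider any random graph with values in $\cL(n,t)$.
\begin{itemize}
\item[\rm(i)] We have $\sum_e\E h(p_e)\le Ctn$. In particular,
$\log|\cL(n,t)|\le Ctn$.
\item[\rm(ii)] Let $\varphi$ be a fixed function with
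$0\le\varphi\le2h$ and $\varphi\le2\beta\si$, where $\beta$ is a
constant. If $t=o(n)$, then $\sum_e\E\varphi(p_e)\le(\beta+o(1))tn$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
For $f:[0,1]\to[0,1]$, let $\bM$ be the martingale matrix with entries
\begin{equation}\label{Mf}
m_e=f(p_e)(a_e-p_e),
\end{equation}
and let $\ep$ be as in Lemma \ref{norm}. The difference
$|\bM_i|^2-\sum_jf(p_{ij})^2\si(p_{ij})^2$ is a sum of fewer than $n$
martingale differences bounded by 1. Its largest absolute value over $i$
therefore has expectation $O(\sqrt{n\ln n})$. Lemma \ref{norm} with
$\Lambda=\bI$ now gives
\begin{equation}\label{plus}
\E\big(\|\bM\|-\sqrt n\,\sup f\si\big)_+\le C\ep^{1/20}\sqrt n.
\end{equation}
The conditional expectation of $a_em_e$ is $f(p_e)\si(p_e)^2$. So by
(\ref{dual}),
\begin{equation}\label{test}
2\sum_e\E f(p_e)\si(p_e)^2=\E\ip{\bA}{\bM}
\le tn\big(\sup f\si+C\ep^{1/20}\big).
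\end{equation}

For $\ell\ge1$, let $I_\ell=\{x:2^{-\ell-1}<\min(x,1-x)\le2^{-\ell}\}$.
On $I_\ell$ we have $h\le C\ell\si^2$ and $\si^2\le2^{-\ell}$. For
$\ell\le3\log n$, apply (\ref{test}) to the indicator of $I_\ell$, with
$\ep=\max(2^{-\ell},1/n)$. The larger $\ell$ contribute at most
$n^2h(n^{-3})\le1$ to the entropy. Hence, for every $L\ge1$,
\begin{equation}\label{levels}
\sum_{\ell\ge L}\sum_e\E\big[h(p_e)\mathbf 1_{p_e\in I_\ell}\big]
\le Ctn\big(L2^{-L/20}+n^{-1/20}\log^2n\big).
\end{equation}
Taking $L=1$ proves (i); the bound on $|\cL(n,t)|$ is the case of the
uniform distribution.

Now let $t=o(n)$. Since $\si^2\le h$, part (i) allows us to take
$\ep=Ct/n=o(1)$ for every $f$. Fix $L$, and let $b>0$ be an upper bound
for $\varphi/\si^2$ on $I_1\cup\cdots\cup I_{L-1}$. Let
$f=\varphi/(b\si^2)$ on this set and $f=0$ elsewhere. Then
$f\si\le2\beta/b$, so by (\ref{test}) the pairs with $p_e$ in this set
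contribute at most $(\beta+o(1))tn$ to $\sum_e\E\varphi(p_e)$. The other
pairs are controlled by (\ref{levels}). Letting $L\to\infty$ proves
(ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{tail}]
Let $G$ be $G_n(p)$ conditioned to lie in $\cL(n,t)$. A member of
$\cL(n,t)$ with $m$ edges has probability $\omega^m/Z$, so the entropy
of $G$ is $\ln Z-\E e(G)\ln\omega$. It follows that
\begin{equation}\label{Z}
\ln Z=\sum_e\E g(p_e).
\end{equation}
The function $g_+=\max(g,0)$ is at most $h$ and at most $2\kappa\si$.
Lemma \ref{key}(ii) gives $\ln Z\le(\kappa+o(1))tn$, which matches
(\ref{lower}).
\end{proof}

\noindent{\bf Remark 2.1.} The condition $t=o(n)$ cannot be dropped. Let
$s(x)$ be any subsequential pointwise limit of $n^{-2}\log|\cL(n,xn)|$.
Theorem \ref{tail} and a diagonal argument give $s(x)/x\to1$ as
$x\to0$, whereas $s(x)=1/2$ for $x>4/(3\pi)=0.424\ldots$ by \cite{N}.
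This also shows that $s$ is not concave. In contrast, for a Gaussian
matrix $\mathbf X$ the function $x\mapsto\ln\mathbb P(\En(\mathbf X)\le x)$
is concave, because Gaussian measures are log-concave.

\subsection{The structure of the conditioned graph}

We next examine when the above estimates are nearly tight. For a set $S$
of vertices, write
\begin{equation}\label{blocks}
\bA=\begin{pmatrix}\bC&\bB\\ \bB^T&\bD\end{pmatrix},\qquad
\bC=\bA_{S,S},\quad \bB=\bA_{S,S^c},\quad \bD=\bA_{S^c,S^c}.
\end{equation}
Let $|\bB|=(\bB^T\bB)^{1/2}$, and let $\bB=\bU|\bB|$ be the polar
decomposition, so that $\|\bU\|\le1$ and $\bU^T\bB=|\bB|$. Set
$\overline{\bD}=\bD-\bU^T\bC\bU$.

\begin{lem}\label{block}
Every symmetric matrix $\bW$ of order $|S^c|$ with $\|\bW\|\le1$
satisfies
$$\ip{\bW}{\overline{\bD}}\le\En(\bA)-2\En(\bB)+2\tr(|\bB|\bW^2).$$
In particular, $2\En(\bB)\le\En(\bA)$.
\end{lem}

\begin{proof}[\bf Proof]
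Put $\bR=(\bI-\bW^2)^{1/2}$ and
$$\bT=\begin{pmatrix}\bU&\mathbf0\\ \mathbf0&\bI\end{pmatrix}
\begin{pmatrix}-\bW&\bR\\ \bR&\bW\end{pmatrix}
\begin{pmatrix}\bU^T&\mathbf0\\ \mathbf0&\bI\end{pmatrix}.$$
The middle factor is orthogonal, so $\|\bT\|\le1$. Hence
$\En(\bA)\ge\ip{\bA}{\bT}=2\tr(|\bB|\bR)+\ip{\bW}{\overline{\bD}}$. It
remains to note that $\bR-(\bI-\bW^2)$ is positive semidefinite.
\end{proof}

\begin{thm}\label{structure}
Fix $p\in(0,1/2]$, let $t\to\infty$ with $t=o(n)$, and let $G$ be
$G_n(p)$ conditioned on having energy at most $t\sqrt n$. Then $G$ can
be coupled with $G_n(q)$ so that, with probability tending to $1$, there
is a set $K$ of $(1+o(1))\,t/(2\si(q))$ vertices with the following
properties.
\begin{itemize}
\item[\rm(i)] The neighbourhoods of $v$ in $G$ and in $G_n(q)$ differ in
$o(n)$ vertices, uniformly for $v\in K$.
\item[\rm(ii)] The bipartite subgraph of $G$ between $K$ and $K^c$ has
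energy $(1-o(1))t\sqrt n$, while $\En(G-K)=o(t\sqrt n)$.
\end{itemize}
\end{thm}

\begin{proof}[\bf Proof]
Write $\si_0=\si(q)$ and $k=t/(2\si_0)$. Take independent uniform
variables $U_e$ in $[0,1]$. Going through the pairs in order, put $e$
into $G$ if $U_e\le p_e$, and into $G_n(q)$ if $U_e\le q$.

Fix $\delta>0$. The function $h/\si$ is bounded and tends to $0$ at both
endpoints, and $q$ is the only maximum point of $g/\si$. So for some
$c\in(0,1]$ the function $\varphi=g_++ch\mathbf1_{|x-q|>\delta}$ is
still at most $2\kappa\si$. By Lemma \ref{key}(ii), (\ref{lower}) and
(\ref{Z}),
$$\sum_e\E\big[h(p_e)\mathbf1_{|p_e-q|>\delta}\big]=o(tn).$$
This remains true if $\delta=\delta(n)$ tends to $0$ slowly enough. Let
$F$ be the graph of the pairs with $|p_e-q|\le\delta$, and let $d_i$ be
the degree of $i$ in $F$. Since $g\le h$ and $\kappa t=g(q)k$, it
follows from (\ref{lower}) and (\ref{Z}) that $\E e(F)\ge(1-o(1))kn$. By
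Lemma \ref{key}(i), $\E e(F)=O(kn)$.

Let $\bM$ be given by (\ref{Mf}), with $f$ the indicator of
$[q-\delta,q+\delta]$, and take $\ep=Ct/n$. Then
$\E\ip{\bA}{\bM}\ge(2\si_0^2-o(1))kn$. On the other hand,
$\ip{\bA}{\bM}\le t\sqrt n\|\bM\|$, so (\ref{plus}) gives
$\E(\ip{\bA}{\bM}-2\si_0^2kn)_+=o(kn)$. Thus $\ip{\bA}{\bM}/(kn)$
converges to $2\si_0^2$ in $L^1$. Moreover,
$\ip{\bA}{\bM}-2\sum_{e\in F}\si(p_e)^2$ has mean $0$ and variance
$O(kn)$. Applying also Azuma's inequality to each row, we conclude that
with probability tending to 1,
\begin{equation}\label{event}
\begin{gathered}
\ip{\bA}{\bM}=(2\si_0^2+o(1))kn,\qquad e(F)=(1+o(1))kn,\qquad Y=o(1),\\
|\bM_i|^2=\si_0^2d_i+o(n),\qquad \ip{\bA_i}{\bM_i}=\si_0^2d_i+o(n)
\end{gathered}
\end{equation}
uniformly in $i$, where $Y$ comes from Lemma \ref{norm}. On a pair of
$F$ the two graphs disagree with conditional probability at most
$\delta$. By Azuma's inequality again, we may assume that every vertex
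lies in only $o(n)$ such disagreements.

Fix a small $\eta>0$, and set
$$S=\{i:d_i>\eta n\},\qquad K=\{i:d_i\ge(1-\eta)n\}.$$
Then $|S|\le3k/\eta\le\ep^{1/4}n$ and $|S|^2=o(kn)$. We apply Lemma
\ref{norm} with two choices of $\Lambda$.

First let $\Lambda_{ii}$ be $0$ on $S$ and $1$ elsewhere. Then
$\|\Lambda\bM\Lambda\|\le(\si_0\sqrt\eta+o(1))\sqrt n$, and so
$$\ip{\bA}{\bM}-2\sum_{i\in S}\ip{\bA_i}{\bM_i}+O(|S|^2)
=\ip{\bA}{\Lambda\bM\Lambda}\le(2\si_0^2\sqrt\eta+o(1))kn.$$
By (\ref{event}), $\sum_{i\in S}d_i\ge(1-\sqrt\eta-o(1))kn$.

Next let $\Lambda_{ii}$ be $1+\eta/2$ on $S\setminus K$ and $1$
elsewhere. Since $(1+\eta/2)\sqrt{1-\eta}\le1$, we have
$\|\Lambda\bM\Lambda\|\le(\si_0+o(1))\sqrt n$, and so
$$\ip{\bA}{\bM}+\eta\sum_{i\in S\setminus K}\ip{\bA_i}{\bM_i}+O(|S|^2)
=\ip{\bA}{\Lambda\bM\Lambda}\le(2\si_0^2+o(1))kn.$$
Hence $\sum_{i\in S\setminus K}d_i=o(kn)$, and consequently
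$|K|\ge(1-\sqrt\eta-o(1))k$. We also have
$(1-\eta)n|K|\le e(F)+|K|^2=(1+o(1))kn$. Letting $\eta$ tend to $0$
slowly, we obtain a set $K$ of $(1+o(1))k$ vertices, each with
$d_i=(1-o(1))n$. This proves (i).

Now use (\ref{blocks}) with $K$ in place of $S$. By (\ref{event}),
$\ip{\bB}{\bM_{K,K^c}}=(\si_0^2+o(1))kn$, while
$\|\bM_{K,K^c}\|\le\|\bM\|\le(\si_0+o(1))\sqrt n$. Therefore
$2\En(\bB)\ge(1-o(1))t\sqrt n$, which gives the first part of (ii).
Choose a symmetric orthogonal matrix $\mathbf O$ with
$\ip{\mathbf O}{\overline\bD}=\En(\overline\bD)$. For every fixed
$x\in(0,1]$, Lemma \ref{block} with $\bW=x\mathbf O$ gives
$x\En(\overline\bD)\le(x^2+o(1))t\sqrt n$. Thus
$\En(\overline\bD)=o(t\sqrt n)$. Finally,
$\En(\bD)\le\En(\overline\bD)+\En(\bC)$ and
$\En(\bC)\le|K|^{3/2}=o(t\sqrt n)$.
\end{proof}

\noindent{\bf Remark 2.2.} By (\ref{kappa}), $q/p\to1/\mathrm e$ as
$p\to0$. So for small $p$ even the vertices of $K$ keep only about a
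fraction $1/\mathrm e$ of their expected degree. Some numerical values
are listed below.

\begin{center}\begin{tabular}{|c|c|c|c|}\hline
$p$ & $q$ & $\kappa$ & $\lim|K|/t$\\\hline
0.5 & 0.500 & 0.693 & 1.00\\\hline
0.4 & 0.288 & 0.534 & 1.10\\\hline
0.3 & 0.173 & 0.415 & 1.32\\\hline
0.2 & 0.097 & 0.311 & 1.69\\\hline
0.1 & 0.042 & 0.204 & 2.50\\\hline
\end{tabular}\end{center}

\section{The number of graphs with small energy}

From now on $p=1/2$. Theorem \ref{structure} locates the energy of a
typical member of $\cL(n,t)$, but it does not locate the edges, because
a graph with many edges can have small energy. To locate them we need a
more precise count. Set
$$\rho=\log n+\frac{t^2\log^7n}{n}.$$
The first part of this section determines $\log|\cL(n,t)|$ up to
$O(\rho n)$. The second part derives the typical structure and treats
hypoenergetic graphs.

\subsection{The second term}

\begin{thm}\label{second}
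Uniformly for $t\ge1$,
$$\log|\cL(n,t)|=(t-\sqrt t\,)\,n+O(n\log n+t^2\log^7n).$$
\end{thm}

The error is $o(\sqrt t\,n)$ when $\log^4n\le t\le n^{2/3}/\log^5n$. In
the proof we split off a few rows of the adjacency matrix, count these
rows by entropy, and show that the rest of the matrix uses energy
inefficiently.

A family of graphs {\em shatters} a graph $F$ if every subset of the
edges of $F$ is the intersection of $F$ with a member of the family. The
Sauer--Shelah lemma \cite{Sa,Sh} implies that a family which shatters no
graph with more than $m$ edges has at most $n^{2m}$ members. We also
need the following three known results.

\begin{lem}[\bf Tropp {\cite[Theorem 4.1.1]{Tr}}]\label{tropp}
If $\mathbf X_j$ are symmetric matrices of order $n$ and $\xi_j$ are
independent uniform signs, then
$\E\|\sum_j\xi_j\mathbf X_j\|\le(2\|\sum_j\mathbf X_j^2\|\ln(2n))^{1/2}$.
\end{lem}

\begin{lem}[\bf Tops\o e \cite{To}]\label{topsoe}
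For $0\le x\le1$, we have $h(x)/\ln2\le(4x(1-x))^{1/\ln4}$, and hence
$h(x)/\ln 2\le(4x(1-x))^{2/3}$.
\end{lem}

\begin{lem}[\bf Weyl, see {\cite[Theorem II.3.6]{Bh}}]\label{weyl}
Let $f:[0,\infty)\to[0,\infty)$ be continuous and increasing, and let
$y\mapsto f(\exp y)$ be convex. If a square matrix has eigenvalues
$\lambda_i$ and singular values $s_i$, then
$\sum_if(|\lambda_i|)\le\sum_if(s_i)$.
\end{lem}

Shattered sets are usually bounded by testing against random signs, as
in \cite{SS}. Lemma \ref{block} allows us to do this with only the
energy that $\bB$ leaves unused.

\begin{lem}\label{rest}
Let $S\subseteq[n]$ and $s\ge\max(|S|,1)$. Let $\cK\subseteq\cL(n,t)$ be
a nonempty family of graphs with the same blocks $\bB$ and $\bC$ in
{\rm(\ref{blocks})}, in which each vertex outside $S$ has at most $2^d$
possible neighbourhoods. Put $\Delta=t\sqrt n-2\En(\bB)$. Then
$$\log|\cK|\le4\Delta\big(8\sqrt s+\sqrt{2d\ln(2n)}\,\big)\log n.$$
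\end{lem}

\begin{proof}[\bf Proof]
Suppose that $\cK$ shatters $F$. The edges of $F$ lie inside $S^c$, and
its maximum degree is at most $d$. Give the edges independent uniform
signs, and let $\bM$ be the signed adjacency matrix on $S^c$. For each
signing, choose a graph in $\cK$ which meets $F$ exactly in the positive
edges. Since $\bU^T\bC\bU$ does not depend on the signs,
$\E\ip{\bM}{\overline\bD}=\E\ip{\bM}{\bD}=e(F)$. Lemma \ref{block} with
$\bW=\bM/(8\sqrt s+\|\bM\|)$ gives
$$\ip{\bM}{\overline\bD}\le\Delta(8\sqrt s+\|\bM\|)
+\frac{\tr(|\bB|\bM^2)}{4\sqrt s}.$$
The matrix $\E\bM^2$ is the diagonal matrix of degrees of $F$, and
$|\bB|_{jj}\le((\bB^T\bB)_{jj})^{1/2}\le\sqrt s$. So the last term has
expectation at most $e(F)/2$. By Lemma \ref{tropp},
$$e(F)\le2\Delta\big(8\sqrt s+\sqrt{2d\ln(2n)}\,\big).$$
The Sauer--Shelah lemma completes the proof.
\end{proof}

The term $\sqrt t$ in Theorem \ref{second} comes from the following
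inequality. Here $H(\cdot)$ denotes entropy in bits.

\begin{lem}\label{entropy}
Let $X$ be a random vector in $\{0,1\}^s$, where $s\le n$. Put $H=H(X)$
and $\gamma=2\tr\big((\E XX^T)^{1/2}\big)$. There are $\delta\ge0$ and
$K\subseteq[s]$ such that
$$H+\sqrt H+\delta/2\le\gamma+2\log n,\qquad
\big||K|-H\big|\le7\delta,\qquad H(X_K)\ge H-6\delta.$$
\end{lem}

\begin{proof}[\bf Proof]
Let $\mu=\E X$. By Gram--Schmidt orthogonalization,
$\E XX^T=\bL\bL^T+\mu\mu^T$, where $\bL$ is lower triangular and
$\bL_{ii}$ is the $L^2$-distance from $X_i$ to the affine functions of
$X_1,\ldots,X_{i-1}$. Put $b_i=2\bL_{ii}$. Then
$$4\E\operatorname{Var}(X_i\mid X_1,\ldots,X_{i-1})\le b_i^2
\le4\mu_i(1-\mu_i)\le1.$$
By Lemma \ref{topsoe} and Jensen's inequality,
$$H_i:=H(X_i\mid X_1,\ldots,X_{i-1})\le b_i^{4/3}\le b_i-b_i(1-b_i)/3.$$
Define $\delta=\sum_ib_i-H$ and $K=\{i:b_i\ge1/2\}$. As $H=\sum_iH_i$,
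$$\sum_{i\notin K}b_i+\sum_{i\in K}(1-b_i)
\le2\sum_ib_i(1-b_i)\le6\delta.$$
This gives $||K|-H|\le7\delta$ and
$H(X_K)\ge\sum_{i\in K}H_i\ge H-6\delta$. Furthermore,
$(1-2\mu_i)^2\le1-b_i^2\le2(1-b_i)$, so that
\begin{equation}\label{mean}
2|\mu|\ge\sqrt{|K|}-\sqrt{12\delta}\ge\sqrt H-7\sqrt\delta.
\end{equation}

Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $2(\E XX^T)^{1/2}$.
They dominate the singular values of $2\bL$ term by term, and
$2|\mu|\le\tau_1\le2\sqrt n$. The eigenvalues of $2\bL$ are the $b_i$.
Apply Lemma \ref{weyl} with $f(x)=x$ for $x\le1$ and $f(x)=1+\ln x$ for
$x\ge1$. Since $f(x)\le x$,
$$H+\delta=\sum_if(b_i)\le\sum_if(\tau_i)\le\gamma-\tau_1+f(\tau_1)
\le\gamma-2|\mu|+1+\ln(2\sqrt n).$$
Now use (\ref{mean}) and $7\sqrt\delta\le\delta/2+25$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{second}]
If $t>n/\log^7n$, then $tn\le t^2\log^7n$ and Lemma \ref{key}(i)
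suffices. So let $t\le n/\log^7n$.

For $q=1/2$, inequality (\ref{bip}) holds whatever the number of edges,
because all entries of $\bB-\bJ/2$ are $\pm1/2$. Put
$k_0=\lfloor t-\sqrt t\rfloor$. Then $k_0+\sqrt{k_0}<t$, so every
bipartite graph with parts $[k_0]$ and $[n]\setminus[k_0]$ has energy
less than $t\sqrt n$. The number $N_0$ of these graphs satisfies
\begin{equation}\label{N0}
\log N_0=k_0(n-k_0)\ge(t-\sqrt t\,)n-n-t^2.
\end{equation}

For the upper bound, put $d=n/(144\log^3n)$. We assign a set $S$ to each
$G\in\cL(n,t)$ as follows, starting with $S=\emptyset$. Let $\mathcal F$
be the family of all graphs in $\cL(n,t)$ which agree with $G$ on the
pairs meeting $S$. If there is a vertex $v\notin S$ whose neighbourhood
in $G$ is shared by less than a fraction $2^{-d}$ of $\mathcal F$, add
the least such $v$ to $S$ and repeat. Each step shrinks $\mathcal F$ by
a factor of more than $2^d$. By Lemma \ref{key}(i), the process stops
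with
$$|S|\le s:=Ct\log^3n=O(n/\log^4n).$$

Let $\cK$ consist of all graphs with a given final set $S$ and given
blocks $\bB,\bC$. These graphs have the same final family $\mathcal F$.
By the stopping rule, each $v\notin S$ has at most $2^d$ possible
neighbourhoods in $\cK$. Lemma \ref{rest} and the choice of $d$ give
$\log|\cK|\le\Delta\sqrt n/2$.

Call $(S,\bC,\Gamma)$ the {\em type} of $G$, where $\Gamma=\bB\bB^T$.
There are at most $2^n(2n+2)^{s^2}=2^{O(\rho n)}$ types. Fix one; it
determines $\En(\bB)=\tr\Gamma^{1/2}$ and hence $\Delta\ge0$. Choose
uniformly an $S\times S^c$ matrix $\bB$ of zeros and ones with
$\bB\bB^T=\Gamma$, append $|S|$ zero columns, and let $X$ be a uniformly
chosen one of the $n$ columns. By subadditivity and concavity of
entropy, there are at most $2^{nH}$ choices of $\bB$, where $H=H(X)$.
Moreover $\E XX^T=\Gamma/n$, so $\gamma=t-\Delta/\sqrt n$.

Take $\delta$ from Lemma \ref{entropy}, and put
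$y=\delta/2+\Delta/\sqrt n$. Then $H+\sqrt H+y\le t+2\log n$. Since
$\sqrt{H+y}\le\sqrt H+y/4+1$, we have
$$(H+y)+\sqrt{H+y}\le T:=t+2\log n+y/4+1.$$
The inequality $z+\sqrt z\le T$ implies $z\le T-\sqrt T+1$. As $T\ge t$,
we obtain
\begin{equation}\label{H}
H+3y/4\le t-\sqrt t+3\log n.
\end{equation}
Hence the logarithm of the number of graphs of this type is at most
\begin{equation}\label{type}
nH+\frac{\Delta\sqrt n}2\le
n\left(t-\sqrt t+3\log n-\frac14\Big(\delta+\frac{\Delta}{\sqrt n}\Big)\right).
\end{equation}
Summing over the types proves the theorem.
\end{proof}

\subsection{The typical graph and hypoenergetic graphs}

We say that {\em almost every} graph in a family has a property if the
proportion of its members having the property tends to 1. By part (ii)
of the next theorem, the bipartite part of a typical graph of small
energy has every sufficiently likely property of a uniformly random
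bipartite graph.

\begin{thm}\label{fine}
Let $\log^4n\le t\le n^{2/3}/\log^5n$, so that $\rho=o(\sqrt t)$. For
each $K\subseteq[n]$, let $\mathcal Q_K$ be a property which fails for
at most a fraction $2^{-\rho n\log^2n}$ of the bipartite graphs with
parts $K$ and $K^c$. Then almost every $G\in\cL(n,t)$ has a set $K$ of
$t-\sqrt t+O(\rho)$ vertices such that
\begin{itemize}
\item[\rm(i)] $G$ has $(1/2+o(1))tn$ edges between $K$ and $K^c$, and
only $O(\rho\sqrt t\,n)=o(tn)$ other edges;
\item[\rm(ii)] the bipartite subgraph between $K$ and $K^c$ has property
$\mathcal Q_K$.
\end{itemize}
\end{thm}

\begin{proof}[\bf Proof]
We keep the notation of the last proof. Call a type {\em good} if
$$\delta+\Delta/\sqrt n\le C_1\rho\quad\mbox{and}\quad
H\ge t-\sqrt t-C_1\rho.$$
If the constant $C_1$ is large enough, then (\ref{N0}) and the two sides
of (\ref{type}) show that only $o(N_0)$ graphs have a type which is not
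good.

For a good type, let $K\subseteq S$ be the set given by Lemma
\ref{entropy}. By (\ref{H}), $|K|=t-\sqrt t+O(\rho)$. Also
$H(X_K)\ge t-\sqrt t-O(\rho)$. Applying Lemma \ref{entropy} to $X_K$, we
see that every graph of this type satisfies
$$\frac{2\En(\bA_{K,K^c})}{\sqrt n}\ge\frac{2\En(\bA_{K,S^c})}{\sqrt n}
\ge H(X_K)+\sqrt{H(X_K)}-2\log n\ge t-O(\rho).$$
Thus, for a suitable constant $C_2$, all but $o(N_0)$ graphs in
$\cL(n,t)$ have a set $K$ with
\begin{equation}\label{core}
\big||K|-t+\sqrt t\,\big|\le C_2\rho,\qquad
t\sqrt n-2\En(\bA_{K,K^c})\le C_2\rho\sqrt n.
\end{equation}
From now on, $\bB,\bC,\bD$ and $\Delta$ refer to $K$ in place of $S$.

We count the graphs having a set $K$ for which (\ref{core}) holds and
(ii) fails. There are $2^{O(\rho n)}$ choices of $K$ and $\bC$, and at
most $2^{|K|n-\rho n\log^2n}$ choices of $\bB$. By Lemma \ref{rest} with
$s=d=n$, there are then $2^{O(\rho n\log^{3/2}n)}$ choices of $\bD$. The
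product is $o(N_0)$, which proves (ii).

By Hoeffding's inequality, the same count applies to the property that
the number of edges differs from $|K|(n-|K|)/2$ by at most
$n\sqrt{|K|\rho}\,\log n$. This deviation is $o(tn)$, which gives the
first half of (i).

For the second half, put $x=\|\overline\bD\|_F$, and apply Lemma
\ref{block} with $\bW=\overline\bD/(4\|\bB\|+x)$. Since
$\tr(|\bB|\overline\bD^2)\le\|\bB\|x^2$, we get
$x^2\le2\Delta(4\|\bB\|+x)$. As $\|\bB\|\le\sqrt{|K|n}$, it follows that
$$x^2\le16\Delta\|\bB\|+4\Delta^2=O(\rho\sqrt t\,n).$$
Finally, $\|\bD\|_F\le x+\|\bC\|_F$ and
$\|\bC\|_F^2\le|K|^2=O(\rho n)$. So there are $O(\rho\sqrt t\,n)$ edges
inside $K$ and inside $K^c$.
\end{proof}

The exceptional graphs in this proof number $o(N_0)$, and the $N_0$
graphs counted in (\ref{N0}) have energy strictly less than $t\sqrt n$.
So in the range of Theorem \ref{fine}, both theorems of this section
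also hold with strict inequality in the definition of $\cL(n,t)$. Taking
$t=\sqrt n$ and $t=(2n-2)/\sqrt n$, we arrive at the following result.

\begin{cor}\label{hypo}
Let $c=1$ for the hypoenergetic graphs and $c=2$ for the
non-hyperenergetic graphs. The number of such graphs on $[n]$ is
$$2^{\,cn^{3/2}-\sqrt c\,n^{5/4}+O(n\log^7n)}.$$
Almost every such graph has $(c/2+o(1))n^{3/2}$ edges, and all but
$O(n^{5/4}\log^7n)$ of them join a set of
$c\sqrt n-\sqrt c\,n^{1/4}+O(\log^7n)$ vertices to its complement.
\end{cor}

\noindent{\bf Remark 3.1.} Some authors require a hypoenergetic graph to
be connected. For these values of $t$, the graphs counted in (\ref{N0})
are bipartite and almost all of them are connected. So Corollary
\ref{hypo} is unchanged if we consider only connected graphs, or only
bipartite graphs. Since $\log n!=O(n\log n)$, the counting formula also
holds for isomorphism classes.\vspace{6pt}

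\noindent{\bf Remark 3.2.} Two questions remain open. We do not know
whether almost every hypoenergetic graph has a vertex cover of size
$(1+o(1))\sqrt n$. We have also not determined the function $s(x)$ of
Remark 2.1 for fixed $0<x<4/(3\pi)$, but only its slope at $0$.

\end{document}
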